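# The Cost of Quantization in the Information Bottleneck on General Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pichler and Koliander extended the Information Bottleneck coding theorem to arbitrary alphabets by quantizing each source letter and then applying a discrete block code. We determine how much entropy such a quantizer needs in the worst case. Let $B(R,\varepsilon)$ be the least entropy that suffices, for every source, to lose at most $\varepsilon$ nats of relevant information at rate $R$. For all $R\ge1$ and $\varepsilon>0$, we show that $\log(1+B(R,\varepsilon))$ equals $R/(\varepsilon e^{\varepsilon})$, up to constant factors and an additive term $O(\log(2R))$. For small $\varepsilon$, the required entropy is thus exponential in $R/\varepsilon$. The lower bound comes from explicit finite sources and applies to every quantizer. The upper bound needs no assumption on the source.

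## I. Introduction

The *Information Bottleneck* (IB) function [1] of a source $(Y,X)$ is
$$
S_X(R)=\sup\{I(Y;U)\;:\;Y - X - U,\ I(X;U)\le R\}, \tag{1}
$$
where $Y-X-U$ denotes a Markov chain. Pichler and Koliander [2] proved that, on arbitrary alphabets, it gives the optimal trade-off between the rate of a block code $f$ and the relevance $\frac1nI(Y^n;f(X^n))$. Their codes have the form $f=\hat f\circ g^n$, where $g$ quantizes single letters and $\hat f$ is a code for the resulting discrete source. They propose this construction as a general way of lifting discrete coding theorems.

For a given $g$, the performance of the best such codes is the IB function $S_g$ of $(Y,g(X))$. The argument of [2] brings $S_g(R)$ arbitrarily close to $S_X(R)$, but it gives no bound on the complexity of $g$ that is uniform over sources. Since the final description has only $R$ nats per letter, one might expect a quantizer of entropy polynomial in $R$ and $1/\varepsilon$ to come within $\varepsilon$. We show that this is false. For $R\ge1$ and small $\varepsilon$, entropy $\exp(\Theta(R/\varepsilon))$ is necessary for some sources and sufficient for all.

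Earlier results on quantizing $X$ rely on additional structure. A sufficient statistic loses nothing [3], [4]. If $Y$ takes $q$ values, Hirche and Winter [5] preserve the IB function to within $O(\delta\log(q/\delta))$ using $(2/\delta)^q$ cells. Without a rate constraint, the worst-case loss with $M$ cells has order $M^{-2/(q-1)}$ [6], [7]. No fixed number of cells retains a fixed fraction of $I(X;Y)$ for all $q$ [8, Prop. 4].

The closest alphabet-free result is the strong functional representation lemma of Li and El Gamal [9], which sharpens [10]. With shared randomness, it yields a quantizer of entropy $R+\log(R+1)+O(1)$ and loss $\log(R+1)+O(1)$. The logarithm is necessary for channel simulation [9], [11]. In those works, as in the deterministic IB [12], the quantizer output is itself the description. Here the quantizer may be far finer than the description, and an optimal second stage follows it. To our knowledge, neither a uniform bound for small $\varepsilon$ nor a superpolynomial lower bound was known in this setting.

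The upper bound builds on three known devices: quantization of the test channel [2], Poisson sampling of a codebook [9], and slicing of the information density [13], [14]. The lower bound adapts the index function of one-way communication complexity [15].

## II. Main Result

Logarithms are natural. A *source* is a pair $(Y,X)$ of random variables on arbitrary measurable spaces. A *quantizer* is a measurable function $g$ of $X$ with finite range.

**Definition 1.** A quantizer $g$ is *$(R,\varepsilon)$-faithful* if its *loss* $S_X(R)-S_g(R)$ is at most $\varepsilon$.

**Definition 2.** The *quantization cost* is
$$
B(R,\varepsilon)=\sup_{(Y,X)}\ \inf\{H(g(X)) : g\text{ is }(R,\varepsilon)\text{-faithful}\}.
$$

*Remark 1.* Counting cells instead would give an infinite cost whenever $\varepsilon<R$. Let $Y=X$ be uniform on $[0,1]$ with probability $p$ and constant otherwise. Then $S_X(R)=R$. With $M$ cells, $S_g(R)\le h(p)+p\log M$, where $h$ is the binary entropy, and this vanishes as $p\to0$.

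**Theorem 3.** There are absolute constants $c>0$ and $C\ge1$ such that, for all $R\ge1$ and $\varepsilon>0$,
$$
\log(1+B(R,\varepsilon))\le \frac{CR}{\varepsilon e^\varepsilon}+C\log(2R), \tag{2}
$$
$$
\log(1+B(R,\varepsilon))\ge \frac{cR}{\varepsilon e^\varepsilon}-C\log(2R). \tag{3}
$$
The bound (3) remains true if only sources with finite alphabets are admitted.

The theorem can also be read as a bound on the loss for a given entropy budget. Let $\omega$ be the Lambert function, defined by $\omega(t)e^{\omega(t)}=t$.

**Corollary 4.** Let $R\ge1$ and $b\ge2C\log(2R)$. Every source has a quantizer of entropy at most $e^b$ and loss at most $\omega(2CR/b)$. For some finite source, every quantizer of entropy at most $e^b$ has loss greater than $\omega(cR/(3b))$.

*Proof.* For these two values of $\varepsilon$, (2) gives $B<e^b$ and (3) gives $B>e^b$, respectively. ∎

With $t=R/b$, the worst-case loss in this range is therefore $\Theta(t)$ for $t\le 3$ and $\log t-\log\log t+O(1)$ for $t\ge3$.

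## III. Preliminaries

Mutual information is the supremum over finite quantizations [16]. Quantizing $U$ preserves $Y-X-U$ and does not increase $I(X;U)$, so finite $U$ suffice in (1). From now on, $U$ is finite and is generated from $X$ with independent randomness. We write
$$
w_u(X)=P(U=u\mid X),\qquad \bar w_u(Y)=P(U=u\mid Y),\qquad p_u=P(U=u).
$$

Let $\operatorname{Ent}(\xi)=E[\xi\log\xi]-E[\xi]\log E[\xi]$. For bounded measurable $v\ge0$, put
$$
F(v)=\operatorname{Ent}(v(X)),\qquad G(v)=\operatorname{Ent}(E[v(X)\mid Y]).
$$
Both functionals are positively homogeneous, and $0\le G\le F$ by Jensen's inequality. Moreover,
$$
I(X;U)=\sum_uF(w_u),\qquad I(Y;U)=\sum_uG(w_u).
$$

The function $\chi(s)=s\log(e/s)$ is increasing and concave on $[0,1]$. It satisfies
$$
s\le\chi(s)\le\min\{1,2\sqrt s\},\qquad h(s)\le\chi(s),\qquad \chi(ss')\le\chi(s)\chi(s').
$$

**Lemma 5.** The following properties hold.

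1. For $R>0$, we have $S_X(R)\ge I(Y;U)-(I(X;U)-R)^+$.
2. For positive weights $q(u)$, we have $I(X;U)\le E\log\frac{w_U(X)}{q(U)}+\log\sum_uq(u)$.
3. If $\psi\ge0$ and $E[\psi(Y,u)]\le1$ for every $u$, then $I(Y;U)\ge E\log\psi(Y,U)$.
4. If an event has probability at most $\pi$ under the product of the laws of $A$ and $A'$, then its probability under their joint law is at most $I(A;A')+2\pi$.
5. If $0\le v'\le v\le1$ and $d=E[v(X)-v'(X)]$, then $|F(v)-F(v')|\le\chi(d)$ and $|G(v)-G(v')|\le\chi(d)$.

*Proof.* For part 1, if $I(X;U)>R$, erase $U$ with probability $1-R/I(X;U)$ and use $I(Y;U)\le I(X;U)$. Parts 2 and 3 follow from the non-negativity of divergence. For part 4, the Donsker–Varadhan inequality applied to the indicator of the event gives the bound $I(A;A')+\log(1+(e-1)\pi)$. Part 5 is proved in Appendix A. ∎

## IV. Proof of (2)

We first measure how hard a given test channel is to quantize.

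**Definition 6.** Let $m_u=\sup_xw_u(x)$ and $s_u=P(w_u(X)>0)$. The *spread* of $U$ is
$$
\kappa(U)=\sum_um_u\chi(s_u).
$$
We call $U$ *$b$-flat* if $\kappa(U)\le3e^b(1+I(X;U))$. The supremum in (1) over $b$-flat $U$ is denoted by $S^b(R)$.

Note that $\kappa(U)\ge\sum_um_us_u\ge1$.

**Proposition 7.** Let $R>0$, $I(X;U)\le R$, and $0<\delta\le1$. There is a quantizer $g$ with
$$
H(g(X))\le(43\,\kappa(U)/\delta)^9\qquad\text{and}\qquad S_g(R)\ge I(Y;U)-\delta .
$$

*Remark 2.* The quantizer in [2] records all coordinates of $(w_u(X))_u$ approximately. We record only a random sample of them, which removes the dependence on the alphabet of $U$.

*Proof of Proposition 7.* Put $\kappa=\kappa(U)$, $L=\lceil(42\kappa/\delta)^4\rceil$, and $\eta=3/\sqrt L$, so that $\eta\kappa\le1$. Omit letters with $m_u=0$ and let $v_u=w_u/m_u$. Let the $N_u$ be independent Poisson variables with means $Lm_u$, and write $\mathbb E$ for expectation over them. Define
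$$
\Sigma(x)=\frac1L\sum_uN_uv_u(x),\qquad v'_u(x)=\frac1L\left\lfloor\frac{Lv_u(x)}{\max\{1,\Sigma(x)\}}\right\rfloor .
$$
For every $x$, the variable $\Sigma(x)$ has mean $1$ and variance at most $1/L$.

For fixed $(N_u)$, let $g(x)=(v'_u(x))_{u:N_u\ge1}$. The functions $w'_u=N_uv'_u/L$ and $w'_*=1-\sum_uw'_u$ form a test channel that depends on $x$ only through $g(x)$. Call its output $U'$.

Put $d_u=E[v_u(X)-v'_u(X)]$ and $d_*=E[w'_*(X)]$. We have
$$
0\le v_u-v'_u\le\mathbf 1\{v_u>0\}\big((\Sigma-1)^++1/L\big).
$$
Weighting the Poisson law of $N_u$ by $N_u/(Lm_u)$ amounts to replacing $N_u$ by $N_u+1$, which raises $\Sigma$ by at most $1/L$. Under the weighted law, $d_u$ therefore has mean at most $s_u(L^{-1/2}+2/L)\le\eta s_u$. By Jensen's inequality and $\mathbb E\Sigma=1$,
$$
\mathbb E\sum_u\frac{N_u}L\chi(d_u)\le\sum_um_u\chi(\eta s_u)\le\kappa\chi(\eta),\qquad
\mathbb Ed_*=\mathbb E\sum_u\frac{N_u}Ld_u\le\eta\kappa .
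$$
In particular, $\mathbb E\chi(d_*)\le\chi(\eta\kappa)\le\kappa\chi(\eta)$.

The sums $\Phi=\frac1L\sum_uN_uF(v_u)$ and $\Gamma=\frac1L\sum_uN_uG(v_u)$ have means $I(X;U)$ and $I(Y;U)$. Their variances are at most $\kappa/L$, because $G(v_u)\le F(v_u)\le\chi(s_u)\le1$. By Lemma 5(5),
$$
I(g(X);U')\le\Phi+\sum_u\frac{N_u}L\chi(d_u)+\chi(d_*),\qquad I(Y;U')\ge\Gamma-\sum_u\frac{N_u}L\chi(d_u).
$$
Lemma 5(1), applied to $(Y,g(X))$, now gives $S_g(R)\ge I(Y;U)-\Delta$, where
$$
\Delta=|\Phi-I(X;U)|+|\Gamma-I(Y;U)|+2\sum_u\frac{N_u}L\chi(d_u)+\chi(d_*).
$$
The estimates above yield
$$
\mathbb E\Delta\le2\sqrt{\kappa/L}+3\kappa\chi(\eta)\le4\kappa\chi(\eta)\le14\kappa L^{-1/4}\le\delta/3 .
$$

Finally, $v'_u(X)$ takes at most $L$ nonzero values and is nonzero with probability at most $s_u$. Hence $H(v'_u(X))\le(1+\log L)\chi(s_u)\le L\chi(s_u)$, and
$$
\mathbb EH(g(X))\le\mathbb E\sum_uN_uL\chi(s_u)=L^2\kappa .
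$$
By Markov's inequality, some realization of $(N_u)$ satisfies both $\Delta\le\delta$ and $H(g(X))\le3L^2\kappa\le(43\kappa/\delta)^9$. ∎

Next, we show that flat test channels are nearly optimal.

**Proposition 8.** Let $R\ge1$, $b\ge16$, and $t=R/b$. Then
$$
S_X(R)\le S^b(R)+\min\{9t,\ \omega(t)+3\}.
$$

*Remark 3.* We make $U$ flat by appending its information density, rounded to a multiple of $b$. This costs rate, but the appended value also carries information about $Y$. Accounting for that gain is what makes the bound match (3).

*Proof of Proposition 8.* The quantities $\kappa(U)$, $I(X;U)$, and $I(Y;U)$ are affine under time sharing. Hence $S^b$ is concave. It is also nondecreasing, with $S^b(0)=0$ and $S^b(R)\le R$. Let $\lambda$ be a supergradient at $R$. Then $0\le\lambda\le1$ and $S^b(R)\ge\lambda R$. With $\Lambda(U)=I(Y;U)-\lambda I(X;U)$, every $b$-flat $U'$ satisfies
$$
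\Lambda(U')\le S^b(R)-\lambda R .
$$

Fix $U$ with $I(X;U)\le R$ and all $p_u>0$. We may assume $I(Y;U)\ge\lambda R$, since otherwise $I(Y;U)\le S^b(R)$. For every $b$-flat $U'$,
$$
I(Y;U)\le S^b(R)+\Lambda(U)-\Lambda(U'). \tag{4}
$$
We will apply (4) to two choices of $U'$.

Define
$$
\imath=\log\frac{w_U(X)}{p_U},\qquad \jmath=\log\frac{\bar w_U(Y)}{p_U},\qquad J=\lfloor\imath^+/b\rfloor,\qquad \tau_u=\frac{1+F(w_u)/p_u}{b}.
$$
We have $E[e^{-\imath}\mid U]\le1$ and $E[e^{-\jmath}\mid U]\le1$. Using $z^+\le z+e^{-z}$, $G\le F$, and $R\ge1$, we obtain
$$
E[\imath^+\mid U]\le b\tau_U,\qquad E[\jmath^+\mid U]\le b\tau_U,\qquad E[J]\le E[\tau_U]\le2t. \tag{5}
$$
The Markov chain gives $P(U=u\mid X,Y)=w_u(X)$, and therefore
$$
E[e^{\jmath-\imath}]\le E\sum_u\bar w_u(Y)=1. \tag{6}
$$

*Flatness.* Let $D\subseteq\{\imath\ge b\}$ be an event determined by $(X,U)$. Let $U_D$ equal a new letter $*$ on $D$ and $(U,J)$ otherwise. We claim that $U_D$ is $b$-flat.

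The letters $(u,0)$ contribute at most $\sum_up_ue^b=e^b$ to the spread, and $*$ contributes at most $1$. Now let $w$ be the channel function of a letter $(u,j)$ with $j\ge1$, and let $m$ and $s$ be as in Definition 6. The nonzero values of $w$ lie within a factor $e^b$ of each other, so $ms\le e^bE[w(X)]$. Jensen's inequality gives $F(w)\ge E[w(X)]\log(1/s)$. Hence
$$
m\chi(s)\le e^b\big(E[w(X)]+F(w)\big).
$$
These letters together contribute at most $e^b(1+I(X;U_D))$, which proves the claim.

*The bound $\omega(t)+3$.* Take $D=\varnothing$ and put $M=J-\lfloor\jmath^+/b\rfloor$. Since $\lambda\le1$ and $\jmath$ is a function of $(U,Y)$,
$$
\Lambda(U)-\Lambda(U_D)=\lambda H(J\mid U)-I(J;Y\mid U)\le\lambda H(J\mid U,Y)\le\lambda H(M).
$$
By (6),
$$
E|\imath-\jmath|=I(X;U)-I(Y;U)+2E(\jmath-\imath)^+\le(1-\lambda)R+2,
$$
so $E|M|\le2+(1-\lambda)t$. The geometric law maximizes entropy for a given mean, and thus
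$$
H(M)\le\log2+1+\log(1+E|M|)\le3+\log(1+(1-\lambda)t).
$$
Appendix B shows that $\lambda\log(1+(1-\lambda)t)\le\omega(t)$. Hence $\Lambda(U)-\Lambda(U_D)\le\omega(t)+3$.

*The bound $9t$.* On $\{\imath\ge b\}$, put $\Theta=\min\{\jmath^+/\imath,1\}$ and $\theta=E[\Theta\mid X,U]$. Choose
$$
D=\{\imath\ge b,\ \theta<\lambda-1/\log b\},\qquad A=\{\imath\ge b\}\setminus D .
$$
By (5), $P(A)\le2t$.

Apply Lemma 5(2) with $q(u,0)=p_u$, $q(u,j)=p_u\tau_u2^{-j}$ for $j\ge1$, and $q(*)=1/b$. These weights sum to at most $1+3t$, so
$$
I(X;U_D)\le E[\imath\mathbf 1_{D^c}]+E[\mathbf 1_A\log(1/\tau_U)]+P(D)\log b+(3+2\log2)t. \tag{7}
$$

Next, regard $\jmath$ as a function of $(y,u)$ and apply Lemma 5(3) with
$$
\psi(y,*)=1,\qquad\psi(y,(u,0))=e^{\jmath},\qquad\psi(y,(u,j))=\frac{e^{\jmath}}2\Big(1+\frac{\jmath^+}{b\tau_u}\Big)\quad(j\ge1).
$$
This choice is admissible by (5). On $A$ we have $\jmath^+/b\ge\Theta$, and concavity gives $\log(1+\Theta/\tau_U)\ge\Theta\log(1+1/\tau_U)$. Hence
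$$
I(Y;U_D)\ge E[\jmath\mathbf 1_{D^c}]+E[\mathbf 1_A\,\theta\log(1+1/\tau_U)]-2t\log2. \tag{8}
$$

Combining (7) and (8),
$$
\Lambda(U)-\Lambda(U_D)\le E[\mathbf 1_D(\jmath-\lambda\imath+\log b)]+E\Big[\mathbf 1_A\Big(\lambda\log\frac1{\tau_U}-\theta\log\Big(1+\frac1{\tau_U}\Big)\Big)\Big]+6t. \tag{9}
$$
On $A$, the second integrand is at most $(\lambda-\theta)^+(\log(1/\tau_U))^+\le1$, because $\tau_U\ge1/b$. The second expectation is therefore at most $2t$.

On $D$, we have $(\theta-\lambda)\imath\le-b/\log b$ and
$$
\jmath\le\Theta\imath+(\jmath-\imath)^+\le\Theta\imath+\log b+e^{\jmath-\imath}/b .
$$
By (6), the first expectation in (9) is at most $P(D)(2\log b-b/\log b)+1/b$. Since $b\ge16$ implies $b\ge2\log^2b$, this is at most $t$. Thus $\Lambda(U)-\Lambda(U_D)\le9t$, and (4) finishes the proof. ∎

The two propositions give the first half of Theorem 3.

**Lemma 9.** The bound (2) holds.

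*Proof.* Put $b=16+11e^5R/(\varepsilon e^\varepsilon)$, so that $t=R/b\le\varepsilon e^\varepsilon/(11e^5)$. Choose a $b$-flat $U$ with $I(X;U)\le R$ and $I(Y;U)\ge S^b(R)-1/b$. Apply Proposition 7 with $\delta=1/b$. By Proposition 8, the resulting quantizer has loss at most $\min\{11t,\ \omega(t)+4\}$.

If $\varepsilon\le5$, then $11t\le\varepsilon$. If $\varepsilon>5$, then $t\le(\varepsilon-4)e^{\varepsilon-4}$, so $\omega(t)+4\le\varepsilon$. The quantizer is thus $(R,\varepsilon)$-faithful. Its entropy is at most $(129\,b\,e^b(1+R))^9$, which gives (2). ∎

## V. Proof of (3)

We start with a family of sources that are hard to quantize at one particular rate.

**Definition 10.** Fix integers $k\ge1$, $K\ge2$, and $r\ge3$, and put $\ell=K^{2r}$. Draw the following independently and uniformly:

- *tables* $Z_1,\dots,Z_k$, each a function from $\{1,\dots,K\}$ to $\{1,\dots,\ell^3\}$;
- *addresses* $A_1,\dots,A_k\in\{1,\dots,K\}$;
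- a *cut* $J\in\{0,\dots,k\}$.

Let $W_i=(A_i,Z_i(A_i))$ and $Z=(Z_1,\dots,Z_k)$. The *table source* is given by
$$
T=(J,W_1,\dots,W_J),\qquad X=(T,Z_{J+1},\dots,Z_k),\qquad
Y=\begin{cases}T&\text{with probability }1/r,\\ Z&\text{otherwise.}\end{cases}
$$
The choice between $T$ and $Z$ is independent of everything else and is visible in $Y$.

In this section, $\Lambda(U)=I(Y;U)-(1-1/r)I(X;U)$.

**Proposition 11.** For the table source, $U^*=(W_1,\dots,W_k)$ satisfies $Y-X-U^*$ and
$$
I(X;U^*)=R_0:=k(6r+\tfrac12)\log K .
$$
For every quantizer $g$ and every $U$ generated from $g(X)$,
$$
\Lambda(U)\le\Lambda(U^*)-\Big(1-\frac2r\Big)\log(k+1)+\frac{4k\log K}{K}\big(1+H(g(X))\big). \tag{10}
$$

*Remark 4.* The encoder sees one entry of each of the first $J$ tables and all of the remaining tables. By sending one random entry from each table, it hides the cut even from an observer who knows $Z$. After a quantizer of low entropy, the second stage knows few entries of the complete tables, and the observer can tell which ones these are. A given entry $W_i$ is almost never among them. Describing $T$ then reveals the cut, and this wastes rate.

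*Proof of Proposition 11.* Let $U$ satisfy $(Y,T,Z)-X-U$. Then
$$
I(Y;U)=\Big(1-\frac1r\Big)I(Z;U)+\frac1rI(T;U),\qquad I(X;U)=I(Z;U)+I(T;U\mid Z),
$$
where the second identity uses that $X$ is a function of $(T,Z)$. Hence
$$
\Lambda(U)=\Lambda_0+\Big(1-\frac1r\Big)H(T\mid U,Z)-\frac1rH(T\mid U), \tag{11}
$$
with a constant $\Lambda_0$ that does not depend on $U$.

The variable $U^*$ is obtained from $X$ by drawing independent addresses for the tables with $i>J$, so it satisfies this Markov chain. Its rate is $k\log(K\ell^3)-\frac k2\log K=R_0$. Since $J$ is independent of $(U^*,Z)$, both conditional entropies in (11) equal $\log(k+1)$. Thus
$$
\Lambda(U^*)=\Lambda_0+(1-2/r)\log(k+1).
$$
It remains to show that every $U$ generated from $V=g(X)$ satisfies
$$
H(T\mid U,Z)\le\frac1rH(T\mid U)+\frac{4k\log K}K\big(1+H(V)\big). \tag{12}
$$

Put $T_i=W_i$ if $i\le J$ and $T_i=\bot$ otherwise, and identify $T$ with $(T_1,\dots,T_k)$. Fix $i$. We will estimate $T_i$ from $(U,Z,T^{i-1})$.

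*A list.* Let $H_i=H(T_i\mid U,T^{i-1})$. Let $\mathcal L$ be the set of values of $T_i$ whose conditional probability given $(U,T^{i-1})$ is at least $1/\ell$. Then $|\mathcal L|\le\ell$, and Markov's inequality gives
$$
P(T_i\notin\mathcal L)\le H_i/\log\ell. \tag{13}
$$

*Exposed addresses.* Let
$$
V_i=g\big((i-1,W_1,\dots,W_{i-1}),Z_i,\dots,Z_k\big)
$$
be the output that the quantizer would produce if the cut were $i-1$. It is defined whatever the value of $J$. Put $\tilde V_i=(V_i,W^{i-1})$ and $\nu_a(z)=P(Z_i(a)=z\mid\tilde V_i)$. Call the address $a$ *exposed* if $\nu_a(Z_i(a))\ge\ell^{-2}$.

At most $\ell^2$ of the $\ell^3$ values $z$ satisfy $\nu_a(z)\ge\ell^{-2}$. By Lemma 5(4),
$$
P(a\text{ is exposed})\le I(Z_i(a);\tilde V_i)+2/\ell .
$$
The entries of $Z_i$ are independent, and $Z_i$ is independent of $W^{i-1}$. Therefore
$$
\sum_aI(Z_i(a);\tilde V_i)\le I(Z_i;\tilde V_i)\le H(V_i).
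$$
Since $A_i$ is uniform and independent of $(Z,\tilde V_i)$, we obtain
$$
P(A_i\text{ is exposed})\le H(V_i)/K+2/\ell. \tag{14}
$$

*The estimator.* If $T^{i-1}$ contains $\bot$, output $\bot$, which is correct. Otherwise $T^{i-1}=W^{i-1}$, so the exposed addresses can be computed from $(Z,T^{i-1})$. Output a pair $(a,Z_i(a))\in\mathcal L$ with $a$ not exposed if one exists, and output $\bot$ if none does. There are two cases to consider.

1. *$J=i-1$.* An error requires $Z_i(a)=z$ for some $(a,z)\in\mathcal L$ with $\nu_a(z)<\ell^{-2}$. Here $U$ is generated from $V_i$, and $J$ is independent of $(Z,\tilde V_i)$. Given $J=i-1$, $\tilde V_i$, and $U$, the list is therefore fixed and $Z_i(a)$ has law $\nu_a$. The conditional error probability is at most $\ell\cdot\ell^{-2}=1/\ell$.

2. *$J\ge i$.* An error requires that $T_i\notin\mathcal L$, or that $A_i$ is exposed, or that $(a,Z_i(a))\in\mathcal L$ for some $a\ne A_i$. Given $(X,U)$, the list is fixed and the entries $Z_i(a)$ with $a\neq A_i$ are uniform. The last event thus has conditional probability at most $\ell\cdot\ell^{-3}\le1/\ell$.

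By (13) and (14), the error probability $P_i$ satisfies
$$
P_i\le\frac{H_i}{2r\log K}+\frac{H(V_i)}K+\frac3\ell .
$$

Given $Z$, both $T_i$ and its estimate lie in the same set of $K+1$ values. We use Fano's inequality, the bound $h(P_i)\le P_i\log K+\log(1+1/K)$, and $6\log K/\ell\le1/K$ to obtain
$$
H(T_i\mid U,Z,T^{i-1})\le2P_i\log K+\frac1K\le\frac{H_i}r+\frac{2\log K}KH(V_i)+\frac2K. \tag{15}
$$
Now $\sum_iH_i=H(T\mid U)$. Moreover, $V_i$ has the law of $V$ given $J=i-1$, so
$$
\sum_iH(V_i)\le(k+1)H(V\mid J)\le2kH(V).
$$
Summing (15) over $i$ proves (12). ∎

*Remark 5.* For a test channel with alphabet $\mathcal U$, the quantizer of [2] partitions the simplex on $\mathcal U$, so its number of cells may be exponential in $|\mathcal U|$. No construction can make this number polynomial. Take $k=1$ and $r=4$, so that $U^*$ has $|\mathcal U|=K^{25}$ letters. By (10), the requirement $S_g(R_0)\ge I(Y;U^*)-1/4$ forces $1+H(g(X))\ge K/(42\log K)$. For large $K$, this means at least $\exp(|\mathcal U|^{1/26})$ cells.

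It remains to adapt the table source to arbitrary $R$ and $\varepsilon$.

**Lemma 12.** The bound (3) holds, even for sources with finite alphabets.

*Proof.* Put $x=R/(8000\,\varepsilon e^\varepsilon)$. We show that $\log(1+B)\ge x/8-C\log(2R)$. This is trivial if $x<\log2$, so assume $x\ge\log2$. Choose
$$
p=\min\{\varepsilon,1\},\qquad r=\lceil\varepsilon\rceil+3,\qquad k=\lfloor e^r\rfloor,\qquad K=\lfloor e^x\rfloor .
$$
Then
$$
p(1-2/r)\log(k+1)\ge p(r-2)\ge\varepsilon+p. \tag{16}
$$
From $pr\le5\varepsilon$ and $k\le e^{\varepsilon+4}$ we get $pR_0\le35e^4\varepsilon e^\varepsilon x\le R/4$. In particular, $R-pR_0\ge\log2$.

We can therefore choose a finite variable $\Xi=(\Xi_1,\Xi_2)$, independent of the table source, with $\Xi_1$ Bernoulli of parameter $p$ and $H(\Xi)=R-pR_0$. If $\Xi_1=1$, put
$$
X'=(\Xi,X),\qquad Y'=(\Xi,Y),\qquad U'=(\Xi,U^*).
$$
Otherwise, put $X'=Y'=U'=\Xi$. Let $\Lambda'$ be the analogue of $\Lambda$ for the source $(Y',X')$. Then
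$$
I(X';U')=R,\qquad\Lambda'(U')=H(\Xi)/r+p\Lambda(U^*).
$$

Let $g$ be a quantizer of $X'$, and let $U$ be generated from $g(X')$. By the chain rule,
$$
\Lambda'(U)=\frac1rI(\Xi;U)+I(Y';U\mid\Xi)-\Big(1-\frac1r\Big)I(X';U\mid\Xi).
$$
Apply (10) conditionally on each value of $\Xi$ with $\Xi_1=1$, and average. Using (16) and $H(g(X')\mid\Xi)\le H(g(X'))$, we obtain
$$
\Lambda'(U)\le\Lambda'(U')-\varepsilon-p+\frac{4k\log K}K\big(1+H(g(X'))\big).
$$
If $I(g(X');U)\le R$, the same inequality holds with $I(Y';U)$ and $I(Y';U')$ in place of $\Lambda'(U)$ and $\Lambda'(U')$. Since $S_{X'}(R)\ge I(Y';U')$, every $(R,\varepsilon)$-faithful $g$ satisfies
$$
1+H(g(X'))\ge\frac{pK}{4k\log K}\ge\frac{p\sqrt K}{4k}\ge\frac{p\,e^{x/4}}{4k}.
$$

If $\varepsilon\ge1$, then $k/p\le e^4R/(8000x)\le R$. If $\varepsilon<1$, then $k/p\le e^4/\varepsilon\le8000e^5x$. In both cases $4k/p\le C_1Rx$ for an absolute constant $C_1$. Hence
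$$
\log(1+H(g(X')))\ge x/4-\log(C_1Rx)\ge x/8-C\log(2R)
$$
for a suitable absolute constant $C$. ∎

*Remark 6.* The alphabets and the mutual information of these sources grow with $K$. The lower bound makes no claim about classes of sources with bounded $I(X;Y)$. We have not determined the best constants in Theorem 3.

## Appendix

### A. Proof of Lemma 5(5)

It suffices to consider random variables $0\le\xi'\le\xi\le1$. Put $\zeta=\xi-\xi'$, $d=E[\zeta]$, and $m=E[\xi]$, and assume $d>0$. Expanding the definitions gives
$$
\operatorname{Ent}(\xi')+\operatorname{Ent}(\zeta)-\operatorname{Ent}(\xi)=m\,h(d/m)-E[\xi\,h(\zeta/\xi)].
$$
The right side is nonnegative by concavity of $h$, and it is at most $d\log(em/d)\le\chi(d)$. Also $0\le\operatorname{Ent}(\zeta)\le d\log(1/d)\le\chi(d)$. Thus $\operatorname{Ent}(\xi)-\operatorname{Ent}(\xi')$ is a difference of two numbers in $[0,\chi(d)]$.

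### B. An Inequality for the Lambert Function

Let $0<\lambda\le1$ and $\omega=\omega(t)$. Since $1/\lambda\ge2-\lambda$,
$$
e^{\omega/\lambda}\ge e^\omega e^{(1-\lambda)\omega}\ge e^\omega\big(1+(1-\lambda)\omega\big)\ge1+(1-\lambda)t .
$$
Hence $\lambda\log(1+(1-\lambda)t)\le\omega(t)$. The case $\lambda=0$ is trivial.
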